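\documentclass[11pt]{article}

\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{empheq}
\usepackage{xcolor}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\Argmin}{\operatorname{Argmin}}
\newcommand{\prox}{\operatorname{Prox}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
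\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\textsf{Strong Convergence of FISTA in the Affine Case:\\
A Short Proof by Dilation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In April 2026, Bartz, Bauschke, Gao, and Moursi proved that if the proximal
gradient operator is affine, then FISTA converges \emph{strongly} to the
minimizer nearest to the starting point. Their theorem covers convex quadratic
minimization over a closed affine subspace of a Hilbert space.

We give a short self-contained proof. Once the origin is moved to a minimizer,
the operator commutes with dilations, and a single application of the prox-grad
inequality at a dilated iterate yields all the estimates we need. No part of the
convergence theory of FISTA is used. The proof also asks less of the parameters:
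$t_0=1$, $1\leq t_{n+1}\leq t_n+1$, and $t_n\to+\infty$ suffice.
\end{abstract}

\section{Introduction}

The following setting is fixed for the whole paper:
\begin{subequations}
\label{setting}
\begin{empheq}[box=\mybluebox]{align}
& X \text{ is a real Hilbert space with inner product }
  \scal{\cdot}{\cdot}\text{ and norm }\|\cdot\|,\\
& f\colon X\to\RR \text{ is convex with a $\beta$-Lipschitz gradient, }\beta>0,\\
& g\colon X\to\left]-\infty,+\infty\right]
  \text{ is proper, convex, and lower semicontinuous,}\\
& F:=f+g \quad\text{and}\quad S:=\Argmin F\neq\varnothing,\\
& T:=\prox_{\frac1\beta g}\circ\big(\Id-\tfrac1\beta\nabla f\big).
\end{empheq}
\end{subequations}
To minimize $F$, Beck and Teboulle's FISTA \cite{BT} alternates the proximal
gradient operator $T$ with a momentum step. From a point $x_0\in X$, it computes
\begin{subequations}
\label{fista}
\begin{empheq}[box=\mybluebox]{align}
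y_0&:=x_0,\\
x_{n+1}&:=Ty_n,\label{fista:x}\\
y_{n+1}&:=x_{n+1}+\frac{t_n-1}{t_{n+1}}(x_{n+1}-x_n).\label{fista:y}
\end{empheq}
\end{subequations}
For $g\equiv0$, this is the accelerated gradient method of Nesterov \cite{Nest}.
The usual requirement on the parameters is
\begin{equation}
\label{classical}
t_0=1\quad\text{and}\quad(\forall\nnn)\quad
t_n\geq\frac{n+2}{2},\quad t_{n+1}^2-t_{n+1}\leq t_n^2.
\end{equation}
We shall need only
\begin{empheq}[box=\mybluebox]{equation}
\label{param}
t_0=1,\qquad(\forall\nnn)\;\;1\leq t_{n+1}\leq t_n+1,\qquad t_n\to+\infty.
\end{empheq}
Condition \eqref{classical} implies \eqref{param}, because it gives
$(t_{n+1}-1)^2\leq t_{n+1}(t_{n+1}-1)\leq t_n^2$.

Under \eqref{classical}, the iterates converge weakly to a point of $S$. This is
due to Bo\c{t}, Fadili, and Nguyen \cite{BFN} and to Jang and Ryu \cite{JR}; see
\cite{BM} for an exposition. Bauschke and Tung \cite{BTung} recently showed that
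strong convergence can fail, even for a convex quadratic over a closed convex
cone. For least squares over a closed \emph{affine} subspace, however, Moursi,
Naguib, Pavlovic, and Vavasis \cite{MNPV} identified the weak limit as the
projection $P_Sx_0$, and they obtained strong convergence under two closedness
conditions. Those conditions were removed by the following result.

\begin{fact}[Bartz--Bauschke--Gao--Moursi, 2026]
\label{f:BBGM}
{\rm(See \cite[Theorem~3.2]{BBGM}.)}
If \eqref{setting} and \eqref{classical} hold and $T$ is affine, then the
sequences \eqref{fista} satisfy $x_n\to P_Sx_0$ and $y_n\to P_Sx_0$.
\end{fact}

Our aim is \emph{a short proof of Fact~\ref{f:BBGM} from first principles.}
The proof in \cite{BBGM} builds on results for general FISTA, which come from the
Beck--Teboulle energy estimate, and it brings in linearity only at the end. We
use linearity at the start: it gives $T(t_ny_n)=t_nx_{n+1}$, and the prox-grad
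inequality at the dilated point $t_ny_n$ then shows that
\begin{equation}
\label{energy}
F\big((t_n-1)x_n\big)+\tfrac\beta2\big\|t_ny_n-(t_n-1)x_n\big\|^2
\end{equation}
is nonincreasing in $n$. This bounds both $y_n$ and $t_n(y_n-Ty_n)$. The density
argument of the mean ergodic theorem, which is also used in \cite{BBGM},
finishes the proof.

Section~\ref{s:aux} contains two textbook facts and the dilation lemma.
Section~\ref{s:main} proves the theorem and compares the argument with earlier
work. Section~\ref{s:quad} treats quadratic objectives.

As in \cite{BC}, we write $P_C$, $d_C$, and $\iota_C$ for the projector, distance
function, and indicator function of a nonempty closed convex set $C$, and
$\NN=\{0,1,2,\ldots\}$.

\section{Auxiliary results}
\label{s:aux}

The first fact is the prox-grad inequality; see \cite[Lemma~2.3]{BT} or
\cite[Theorem~10.16]{Beck}. The second collects standard consequences; for its
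last item, see \cite[Section~144]{RN}. We prove both to keep the paper
self-contained.

\begin{fact}[prox-grad inequality]
\label{f:pg}
For all $x$ and $y$ in $X$,
\begin{equation}
\label{pg}
F(Ty)+\tfrac\beta2\|Ty-x\|^2\leq F(x)+\tfrac\beta2\|y-x\|^2.
\end{equation}
\end{fact}
\begin{proof}
The function
$\varphi:=g+f(y)+\scal{\nabla f(y)}{\cdot-y}+\frac\beta2\|\cdot-y\|^2$
is $\beta$-strongly convex with minimizer $Ty$, so
$\varphi(Ty)+\frac\beta2\|Ty-x\|^2\leq\varphi(x)$.
The descent lemma gives $F(Ty)\leq\varphi(Ty)$, and the convexity of $f$ gives
$\varphi(x)\leq F(x)+\frac\beta2\|y-x\|^2$.
\end{proof}

\begin{fact}
\label{f:basic}
The operator $T$ has these properties:
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{b:fix} $\Fix T=S$.
\item\label{b:ne} If $T$ is linear, then $0\in S$ and $\|T\|\leq1$.
\item\label{b:ran} If $T$ is linear, then $S^\perp\subseteq\cran(\Id-T)$.
\end{enumerate}
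\end{fact}
\begin{proof}
\ref{b:fix}: If $y\in S$, then \eqref{pg} with $x=y$ forces $Ty=y$. If $Ty=y$,
then \eqref{pg} says that $F(y)\leq F(x)$ for all $x$.

\ref{b:ne}: We have $0\in\Fix T=S$. Now take $x=0$ in \eqref{pg}.

\ref{b:ran}: If $v\perp\ran(\Id-T)$, then $\scal{v}{Tv}=\|v\|^2$. Hence
$\|v-Tv\|^2=\|Tv\|^2-\|v\|^2\leq0$, and so $v\in S$. Now pass to orthogonal
complements.
\end{proof}

\begin{lemma}[dilation lemma]
\label{l:key}
Suppose that \eqref{param} holds and that $T$ is linear. Then, for every
starting point $x_0\in X$ and every $\nnn$, the iterates \eqref{fista} satisfy
\begin{equation}
\label{key}
\|y_n\|\leq\|x_0\|\quad\text{and}\quad\|y_n-Ty_n\|\leq\frac{2}{t_n}\|x_0\|.
\end{equation}
\end{lemma}
\begin{proof}
Set
\begin{equation}
\label{wz}
w_n:=(t_n-1)x_n\quad\text{and}\quad z_n:=t_ny_n-w_n,
\end{equation}
so that $w_0=0$ and $z_0=x_0$. The momentum step \eqref{fista:y} reads
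\begin{equation}
\label{znext}
z_{n+1}=x_{n+1}+(t_n-1)(x_{n+1}-x_n)=t_nx_{n+1}-w_n.
\end{equation}
Since $T(t_ny_n)=t_nx_{n+1}$, inequality \eqref{pg} with $(x,y)=(w_n,t_ny_n)$ is
\begin{equation}
\label{step}
F(t_nx_{n+1})+\tfrac\beta2\|z_{n+1}\|^2\leq F(w_n)+\tfrac\beta2\|z_n\|^2.
\end{equation}
Because $0\leq t_{n+1}-1\leq t_n$, the point $w_{n+1}$ lies on the segment from
the minimizer $0$ to $t_nx_{n+1}$. By convexity,
$F(w_{n+1})\leq F(t_nx_{n+1})$. Thus $F(w_n)+\frac\beta2\|z_n\|^2$ is
nonincreasing, with finite initial value $F(0)+\frac\beta2\|x_0\|^2$. As
$F(w_n)\geq F(0)$, we obtain $\|z_n\|\leq\|x_0\|$ for all $n$.

Now rewrite \eqref{znext} and \eqref{wz} as convex combinations:
\begin{equation}
\label{convex}
Ty_n=x_{n+1}=\big(1-\tfrac1{t_n}\big)x_n+\tfrac1{t_n}z_{n+1}
\quad\text{and}\quad
y_n=\big(1-\tfrac1{t_n}\big)x_n+\tfrac1{t_n}z_n.
\end{equation}
The first gives $\|x_n\|\leq\|x_0\|$ by induction, and the second then gives
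$\|y_n\|\leq\|x_0\|$. Their difference is $y_n-Ty_n=(z_n-z_{n+1})/t_n$, which has
norm at most $2\|x_0\|/t_n$.
\end{proof}

\section{Main Result: Linear and Affine Operators}
\label{s:main}

Since \eqref{classical} implies \eqref{param}, the next theorem contains
Fact~\ref{f:BBGM}, and with it the linear version \cite[Theorem~3.1]{BBGM}.

\begin{theorem}[strong convergence]
\label{t:main}
Suppose that \eqref{setting} and \eqref{param} hold and that $T$ is
\emph{affine}. Then, for every $x_0\in X$, the sequences \eqref{fista} satisfy
\begin{equation}
x_n\to P_Sx_0\quad\text{and}\quad y_n\to P_Sx_0.
\end{equation}
\end{theorem}
\begin{proof}
Set $s:=P_Sx_0$. Replacing $f$, $g$, $x_0$ by $f(\cdot+s)$, $g(\cdot+s)$, $x_0-s$
turns $T$ into $T(\cdot+s)-s$, and it shifts $S$ and all iterates by $-s$. So we
may assume that $s=0$. By Fact~\ref{f:basic}\ref{b:fix}, $T0=0$. Hence $T$ is
linear, $S=\Fix T$ is a closed linear subspace, and $x_0\in S^\perp$.

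By \eqref{fista}, $y_n=Q_nx_0$, where $Q_n$ is a polynomial in $T$ whose
coefficients depend only on the parameters. In particular, $Q_n$ commutes with
$T$. Lemma~\ref{l:key} holds for every starting point, so $\|Q_n\|\leq1$ and
$\|(\Id-T)Q_n\|\leq2/t_n$. Therefore, for every $u\in X$,
\begin{equation}
\label{final}
\|y_n\|=\big\|Q_n\big(x_0-(\Id-T)u\big)+(\Id-T)Q_nu\big\|
\leq\|x_0-(\Id-T)u\|+\frac{2}{t_n}\|u\|.
\end{equation}
Using $t_n\to+\infty$ and then Fact~\ref{f:basic}\ref{b:ran}, we get
\[
\varlimsup_{n\to\infty}\|y_n\|\leq\inf_{u\in X}\|x_0-(\Id-T)u\|=0.
\]
Thus $y_n\to0$, and $x_{n+1}=Ty_n\to0$ by Fact~\ref{f:basic}\ref{b:ne}.
\end{proof}

\begin{remark}[an error bound]
In the original coordinates, with $s=P_Sx_0$, estimate \eqref{final} gives
\[
(\forall u\in X)(\forall\nnn)\quad
\|x_{n+1}-s\|\leq\|y_n-s\|\leq\|x_0-s-(u-Tu)\|+\frac{2}{t_n}\|u-s\|.
\]
In particular, $\|y_n-s\|=\mathcal O(1/t_n)$ whenever $x_0-s\in\ran(\Id-T)$.
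\end{remark}

\begin{remark}[comparison to \cite{BBGM}]
Both proofs feed a uniform bound and a vanishing residual into a density
argument. They differ in how these two inputs are obtained. The route in
\cite{BBGM} passes through
\begin{enumerate}[label=(\alph*)]
\item the monotonicity, for $s\in S$, of the Beck--Teboulle energy
$t_{n-1}^2\big(F(x_n)-F(s)\big)+\frac\beta2\|z_n-s\|^2$, which underlies the next
item;
\item the results $\|x_n-s\|\leq\|x_0-s\|$ and $x_n-y_n\to0$, quoted from
\cite[Theorem~3.4]{MNPV} and \cite[Theorem~6.1]{BM};
\item the limit $(t_n-1)/t_{n+1}\to1$, which requires an inductive upper bound
on $t_n$ \cite[Lemma~2.2]{BBGM};
\item the successive limits $x_n-x_{n+1}\to0$, $y_n-y_{n+1}\to0$, and
$x_n-Tx_n\to0$ \cite[Lemma~2.3]{BBGM}.
\end{enumerate}
Lemma~\ref{l:key} replaces all four items, for two reasons. In \eqref{energy},
the parameter sits inside $F$, so there are no weights $t_n^2$ to balance and no
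quadratic condition on the parameters. And we measure the residual at $y_n$,
where it equals $(z_n-z_{n+1})/t_n$. In addition, a shift of the origin replaces
the perturbation of $(f,g)$ by which \cite{BBGM} passes from linear to affine
operators.
\end{remark}

\begin{remark}[origin of the ingredients]
The sequence $(z_n)_\nnn$ is the usual auxiliary sequence of FISTA \cite{BT}.
Deducing the boundedness of the iterates from that of $(z_n)_\nnn$ is due to
\cite{BFN,JR}; in \eqref{convex} we follow \cite[Theorem~3.1]{BM}. The inequality
$t_{n+1}\leq t_n+1$ appears in the proof of \cite[Lemma~3.2]{BM}. The splitting
\eqref{final} is the classical proof of the mean ergodic theorem
\cite[Section~144]{RN}; see Eberlein \cite{Eb} and Dotson \cite{Dot} for abstract
and affine versions.

The closest precedent for the dilation that we know is due to Flammarion and
Bach \cite{FB}. For unconstrained quadratics, they multiply the $n$th error by
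$n$ to obtain a recursion with constant coefficients, which they study one
eigenvalue at a time. Their variable corresponds to our $w_n$ when $t_n=n+1$.
For unconstrained least squares and specific momentum rules, the residual
polynomials of Nesterov's method have also been estimated by spectral methods
\cite{Neu,PR,Kin}. Lemma~\ref{l:key} requires neither a specific rule nor a
self-adjoint $T$.
\end{remark}

\section{Quadratic Objectives and Affine Constraints}
\label{s:quad}

We now recover \cite[Theorem~4.1]{BBGM} and its corollaries, with \eqref{param}
in place of \eqref{classical}. Consider the data
\begin{subequations}
\label{quad}
\begin{empheq}[box=\mybluebox]{align}
& Y\text{ is a real Hilbert space and }b\in Y,\\
& A\colon X\to Y\text{ is bounded and linear, and }\beta\geq\|A^*A\|,\\
& V\subseteq X\text{ is a closed affine subspace,}\\
& f=\tfrac12\|A(\cdot)-b\|^2\quad\text{and}\quad g=\iota_V.
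\end{empheq}
\end{subequations}
Here $S$ is the set of minimizers of $\frac12\|Ax-b\|^2$ over $x\in V$, and it is
nonempty by \eqref{setting}.

\begin{theorem}[affinely constrained least squares]
\label{t:quad}
If \eqref{setting}, \eqref{param}, and \eqref{quad} hold, then
\begin{equation}
\label{Tquad}
T\colon x\mapsto
P_{V-V}\big(\Id-\tfrac1\beta A^*A\big)x+\tfrac1\beta P_{V-V}A^*b+P_V0,
\end{equation}
and both sequences \eqref{fista} converge strongly to $P_Sx_0$.
\end{theorem}
\begin{proof}
We have $\nabla f(x)=A^*(Ax-b)$ and $\prox_{\frac1\beta g}=P_V=P_V0+P_{V-V}$,
where $P_{V-V}$ is linear. This gives \eqref{Tquad}, so $T$ is affine and
Theorem~\ref{t:main} applies.
\end{proof}

\begin{corollary}[alternating projections with momentum]
Let $U$ and $V$ be closed affine subspaces of $X$ with
$\Fix P_VP_U\neq\varnothing$, and suppose that \eqref{param} holds. Then both
sequences \eqref{fista}, with $T=P_VP_U$, converge strongly to
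$P_{\Fix P_VP_U}x_0$. If $U\cap V\neq\varnothing$, then this limit is
$P_{U\cap V}x_0$.
\end{corollary}
\begin{proof}
Take $f=\frac12d_U^2$, $g=\iota_V$, and $\beta=1$. Since $\nabla f=\Id-P_U$, the
proximal gradient operator is the affine map $P_VP_U$. The proof of
Fact~\ref{f:basic}\ref{b:fix} does not use $S\neq\varnothing$, so
$S=\Fix P_VP_U\neq\varnothing$ and Theorem~\ref{t:main} applies. If
$U\cap V\neq\varnothing$, then $\min F(X)=0$ and $S=U\cap V$.
\end{proof}

\begin{corollary}[Nesterov's method for a convex quadratic]
Suppose that \eqref{setting} and \eqref{param} hold with $g\equiv0$ and
$f\colon x\mapsto\frac12\scal{x}{Bx}+\scal{x}{c}$, where $c\in X$ and
$B\colon X\to X$ is bounded, linear, self-adjoint, and positive semidefinite.
Then both sequences \eqref{fista} converge strongly to $P_Sx_0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main} to the affine operator
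$T\colon x\mapsto x-\frac1\beta(Bx+c)$.
\end{proof}

Our last example shows that \eqref{param} is strictly weaker than
\eqref{classical}.

\begin{example}
Let $a\geq1$ and $t_n:=1+n/a$, so that the momentum coefficient in
\eqref{fista:y} is $n/(n+a+1)$. Then \eqref{param} holds, and
Theorem~\ref{t:main} applies for every such $a$. In contrast, \eqref{classical}
holds only for $a=2$. Indeed, if $a>2$, then $t_1<3/2$; and if $a<2$, then
\[
t_{n+1}^2-t_{n+1}-t_n^2=\big(\tfrac2a-1\big)t_{n+1}-\tfrac1{a^2}\to+\infty.
\]
\end{example}

\end{document}
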